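# Rigidity of Lipschitz preconditioned Hessians: two curvatures and optimal gradient complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz continuity of the Hessian says nothing about the Hessian at a given point, since any quadratic can be added to the objective. We show that its nonlinearly preconditioned counterpart, used by Bodard and Patrinos to analyze Newton methods, is instead rigid. For every non-quadratic isotropic reference function, and wherever the gradient is below a fixed threshold, an $L$-Lipschitz preconditioned Hessian $H$ lies within $O(L/\|H\|)$ of a multiple of an orthogonal projector. The estimate is dimension-free and sharp. It follows that all large eigenvalues nearly coincide, so that Hessian evaluations are unnecessary. We give a regularized Newton method that, for small $\varepsilon$, finds an $\varepsilon$-stationary point with $O(\Delta\sqrt L\,\varepsilon^{-7/4})$ gradient evaluations, where $\Delta$ is the initial optimality gap. No bound on the Hessian is assumed. For the standard kernels this complexity is optimal, whereas quadratic and separable reference functions admit no dimension-free bound at all.

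## 1 Introduction

Consider the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)$$

with a possibly nonconvex objective $f\in\mathcal C^2$. Given a convex reference function $\phi$ with conjugate $\phi^*$, nonlinear preconditioning replaces the gradient and Hessian of $f$ by

$$g(x):=\nabla\phi^*(\nabla f(x)),\qquad H(x):=\nabla^2\phi^*(\nabla f(x))\,\nabla^2f(x).$$

Here $H$ is the Jacobian of $g$. Bodard and Patrinos [1] apply Newton's method to the equation $g=0$, assuming that $H$ is Lipschitz continuous. For isotropic $\phi$, their regularized method reaches $\|g(x)\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations. They also show that every univariate polynomial satisfies the assumption when $\phi=\cosh-1$.

We ask what the assumption means in several variables: *if $H$ is $L$-Lipschitz, which matrices can $H(x)$ be?*

For quadratic $\phi$, every symmetric matrix occurs, even with $L=0$. For $n=1$ and $\phi=\cosh-1$ there is no restriction either. In higher dimension, however, $g$ must be nearly affine while $\nabla\phi\circ g$ must be a gradient. One way to meet both requirements is

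$$f(x)=a^{-1}\phi\big(aP(x-\bar x)\big),\qquad H\equiv aP, \tag{1}$$

where $\phi$ is isotropic and finite-valued and $P$ is an orthogonal projector. We prove that, unless $\phi$ is quadratic, every large preconditioned Hessian has approximately this form.

**Contributions.**

- For every non-quadratic isotropic $\phi$, we show that $\|H(x)\|\,\|H(x)-aP\|\le CL$ for some scalar $a$ and projector $P$, at all points with moderate gradient (Theorem 2.2). The constant is independent of $n$. For the $\cosh$ kernel we prove a converse, which determines up to an absolute factor the smallest $L$ compatible with a prescribed Hessian at a stationary point (Theorem 2.5).
- We use this structure to obtain a gradient-only variant of the regularized method of [1], with complexity $O(\Delta\sqrt L\,\varepsilon^{-7/4})$ (Theorem 3.4). The bound has no logarithmic factor and no first-order smoothness constant. It contains the optimal bound under Lipschitz gradients and Hessians as a special case.
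- We determine the dimension-free first-order complexity for both families of reference functions in [1], under a mild regularity condition on the kernel. It is $\Theta(\Delta\sqrt L\,\varepsilon^{-7/4})$ in the non-quadratic isotropic case and infinite otherwise (Theorem 3.6).

**Notation.** Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Projectors are always orthogonal. We write $\mathcal P$ for the closed set of matrices $aP$ with $a\in\mathbb R$ and $P$ a projector. The relation $\asymp$ means equality up to constant factors.

### 1.1 Related work

**Nonlinear preconditioning.** Preconditioned gradient methods were developed in [2, 3, 4]. Lipschitz continuity of $H$ appears in [5] in the study of saddle points, and it is the basis of [1], the work closest to ours. We know of no earlier result that restricts the spectrum of $H$ in the manner above. A different extension of Hessian Lipschitz continuity lets the constant grow with the gradient [6]; see [7] for recent results on cubic regularization under generalized smoothness.

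**Gradient complexity.** With an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, $O(\Delta L_1^{1/2}L_2^{1/4}\varepsilon^{-7/4})$ gradients suffice. This was shown up to a logarithm in [8] and without it in [9]. Matching lower bounds were recently obtained for deterministic [10] and randomized [11] methods. In particular, first-order methods cannot dispense with $L_1$ in that setting. Adil et al. [12] remove it by also querying the Hessian.

**Techniques.** Solving regularized Newton subproblems on Krylov spaces is standard [13, 14]. So are the polynomial devices that we use to remove outlying eigenvalues [15] and to fold two spectral intervals into one [16]. The rigidity proof uses Landau's classical interpolation argument and penalization in the style of Ekeland [17]. Its exact case $L=0$ is reminiscent of the Levi-Civita–Segre classification of Euclidean isoparametric hypersurfaces as hyperplanes, spheres and cylinders (see [18]), which we do not use.

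### 1.2 Properties of the reference function

Following [1], a reference function is *isotropic* if $\phi(z)=h(\|z\|)$ and *separable* if $\phi(z)=\sum_i h(z_i)$. The following assumption on the kernel is in force throughout.

**Assumption 1.1.** The kernel $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ is lsc, even and $\mu$-strongly convex, with $h(0)=0$. The interior of its domain is $(-\bar r,\bar r)$, where $0<\bar r\le\infty$. On this interval $h$ is $\mathcal C^2$, and $h'(r)\to\infty$ as $r\uparrow\bar r$.

Unless stated otherwise, $\phi$ is isotropic. For $r=\|z\|\in(0,\bar r)$ and $u=z/r$,

$$\nabla\phi(z)=\nu(r)z,\qquad \nabla^2\phi(z)=\nu(r)\big(I+\omega(r)uu^\top\big), \tag{2}$$

where

$$\nu(r):=\frac{h'(r)}r\ge\mu,\qquad \omega(r):=\frac{rh''(r)}{h'(r)}-1>-1 .$$

Both functions extend continuously to $0$, with $\nu(0)=h''(0)$ and $\omega(0)=0$. Since $\omega=r\nu'/\nu$, the kernel is quadratic exactly when $\omega\equiv0$. The kernels featured in [1] are

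$$h_1(t)=\cosh t-1,\qquad h_2(t)=e^{|t|}-|t|-1,\qquad h_3(t)=-|t|-\ln(1-|t|).$$

For all three, $\omega>0$ on $(0,\bar r)$ and ${h^*}''$ is Lipschitz continuous.

Our condition on the objective is [1, Assumption 2.2].

**Assumption 1.2.** For all $x,y\in\mathbb R^n$, $\|H(x)-H(y)\|\le L\|x-y\|$.

It implies

$$\|g(x+s)-g(x)-H(x)s\|\le\tfrac L2\|s\|^2. \tag{3}$$

## 2 Rigidity of the preconditioned Hessian

The matrix $H$ need not be symmetric, but $\nabla^2\phi(g)H=\nabla^2f$ is. The asymmetry of $H$ therefore measures how far $g$ is from being an eigenvector of $H^\top$.

**Lemma 2.1.** Let Assumption 1.2 hold with $L>0$. The function $\kappa(x):=\|H(x)-H(x)^\top\|$ is $2L$-Lipschitz and vanishes where $g(x)=0$. Elsewhere, with $u=g(x)/\|g(x)\|$,

$$\kappa(x)=|\omega(\|g(x)\|)|\ \|(I-uu^\top)H(x)^\top u\|. \tag{4}$$

Moreover, with $\bar\omega(r):=\max_{[0,r]}|\omega|$,

$$\kappa(x)\le\big(2+\bar\omega(\|g(x)\|)\big)\sqrt{2L\|g(x)\|}. \tag{5}$$

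The bound (5) does not involve $\|H\|$. If $\|H\|\gg\sqrt L$, then $g$ moves a distance of order one on a ball where $H$ barely changes. By (4), the values it takes with $\omega(\|g\|)$ away from zero are all approximate eigenvectors of one matrix. This is incompatible with two different large eigenvalues.

**Theorem 2.2 (Rigidity).** Let $\phi$ be isotropic and non-quadratic, and fix $\varrho\in(0,\bar r)$ with $\omega(\varrho)\ne0$. There is a constant $C_0$, depending only on $h$ and $\varrho$, with the following property. If $f$ satisfies Assumption 1.2 and $\|g(x)\|\le\varrho/2$, then there exist $a\in\mathbb R$ with $|a|=\|H(x)\|$ and a projector $P$ such that

$$|a|\,\|H(x)-aP\|\le C_0L,\qquad a^2\,\|(I-P)g(x)\|\le C_0L. \tag{6}$$

For $h_1$ and $h_2$ every $\varrho>0$ is admissible, so the theorem covers any set on which the gradient is bounded. Isotropy matters: for a finite-valued separable reference function, $f(x)=\sum_i h(a_ix_i)/a_i$ has $H\equiv\operatorname{diag}(a_i)$ for arbitrary $a_i>0$.

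**Corollary 2.3.** In the setting of Theorem 2.2, the following statements hold.

1. $\operatorname{dist}(H(x),\mathcal P)\le\sqrt{C_0L}$.
2. If $a\neq0$, every eigenvalue of $H(x)$ is within $C_0L/|a|$ of $0$ or of $a$.
3. If $a\ne0$, then $\|g(x-a^{-1}g(x))\|\le C_1L/a^2$, where $C_1$ depends only on $h$ and $\varrho$.

Thus the two eigenvalue clusters tighten as they move apart. If the curvature is large enough, a single step along the preconditioned gradient reaches a nearly stationary point. For $L=0$ we obtain a classification.

**Corollary 2.4.** Let $\phi$ be isotropic and non-quadratic, and let $f$ be nonconstant and bounded below. Then $H$ is constant if and only if $\bar r=\infty$ and, up to an additive constant, $f$ has the form (1) with $a>0$.

### 2.1 Sharpness

For a symmetric matrix $A$, let $L_\star(A)$ be the infimum of the Lipschitz constants of $H$ over all $f\in\mathcal C^2$ with $\nabla f(0)=0$ and $\nabla^2f(0)=A$. For quadratic $\phi$ this quantity is always zero. For the $\cosh$ kernel, (6) turns out to be the only obstruction.

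**Theorem 2.5.** Let $\phi=\cosh\|\cdot\|-1$. For every $n$ and every symmetric $A\in\mathbb R^{n\times n}$,

$$L_\star(A)\asymp\min_{a=\pm\|A\|}\|A^2-aA\|,$$

with absolute constants.

### 2.2 Objectives that are excluded

At a stationary point, $H=\nabla^2f/h''(0)$. Corollary 2.3(2) therefore gives a test that applies to all non-quadratic isotropic reference functions at once.

**Example 2.6.** Let $\psi(t)=|t|^3\sin^2(\ln|t|)$ with $\psi(0)=0$, and let $f(x)=\psi(x_1)+2\psi(x_2)$. This nonnegative function has a Lipschitz Hessian. At its minimizers $(t_k,t_k)$, $t_k=e^{k\pi}$, the Hessian is $\operatorname{diag}(2t_k,4t_k)$. Letting $k\to\infty$ shows that Assumption 1.2 fails for every non-quadratic isotropic $\phi$.

**Example 2.7 (Asymmetric matrix factorization).** Let $f(X,Z)=\frac12\|XZ^\top-Y\|_F^2$, where $X\in\mathbb R^{p\times k}$ and $2\le k\le p$. Choose a minimizer $(X,Z)$ with $X^\top X=I$, and put $\Gamma=\operatorname{diag}(2,1,\dots,1)$. Each point $(tX\Gamma,\,t^{-1}Z\Gamma^{-1})$ is a minimizer. As $t\to\infty$, the Hessian there, divided by $t^2$, tends to the quadratic form $(\dot X,\dot Z)\mapsto\|\dot Z\Gamma\|_F^2$. This form has eigenvalues $0$, $1$ and $4$, so Assumption 1.2 fails for every non-quadratic isotropic $\phi$. The argument does not apply to the symmetric factorization problem tested in [1].

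**Remark 2.8 (Local convergence).** Let $\lambda_{\min}<\lambda_{\max}$ be the extreme eigenvalues of $H$ at a strong local minimizer. Corollary 2.3(2) gives $\lambda_{\min}(\lambda_{\max}-\lambda_{\min})\le C_0L$. The radius of quadratic convergence certified by [1, Theorem 2.4] is $2\lambda_{\min}/(3L)$, so it never exceeds $C_0/(\lambda_{\max}-\lambda_{\min})$.

## 3 Regularization without Hessians

In this section Assumption 1.2 holds with $L>0$, and $f(x^0)-\inf f\le\Delta<\infty$. We write $D:=\Delta\sqrt L$ and count gradient evaluations in exact arithmetic.

Algorithm 1 solves the subproblem of [1, Algorithm 2] on a Krylov space built from finite differences of $g$. A long step is accepted. A short step triggers an attempt to finish by minimizing the linearized residual. The algorithm does not need $a$, $P$ or $C_0$.

> **Algorithm 1** (Preconditioned Newton–Krylov method with regularization)
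>
> **Require:** $x^0\in\mathbb R^n$, $L>0$, $\varepsilon>0$. Set $R=\frac16\sqrt{\varepsilon/L}$.
>
> **For** $k=0,1,\dots$
>
> 1. Set $x=x^k$ and $r=\|g(x)\|$. If $r\le\varepsilon$, **return** $x$. Otherwise set $v_1=g(x)/r$, $d=1+\omega(r)$, $\eta=R\min\{1,d\}/(2\sqrt n)$ and $m=1$.
> 2. Compute $w_m=\eta^{-1}\big(g(x+\eta v_m)-g(x)\big)$. Let $V=[v_1,\dots,v_m]$ and $W=[w_1,\dots,w_m]$.
> 3. Let $N=\operatorname{diag}(d,1,\dots,1)$. Define $T\in\mathbb R^{m\times m}$ by $T_{ij}=\langle v_i,w_j\rangle$ for $i\ge j$ and by the symmetry of $NT$.
> 4. Find $(y,\lambda)$ with
> $$(T+\lambda I)y=-re_1,\qquad\lambda=2L\|y\|,\qquad N(T+\lambda I)\succeq0. \tag{7}$$
> 5. If $\|y\|\ge R$, set $x^{k+1}=x+Vy$ and proceed to the next $k$.
> 6. Let $z$ minimize $\|g(x)+Wz\|$ subject to $\|z\|\le2R$. If the minimum is at most $\varepsilon/2$, **return** $x+Vz$.
> 7. Choose a unit vector $v_{m+1}\perp v_1,\dots,v_m$ with $w_m\in\operatorname{span}\{v_1,\dots,v_{m+1}\}$. Increase $m$ by one and go to step 2.

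### 3.1 Well-definedness

Theorem 3.2 of [1] states the following. For $A$ symmetric, $M$ symmetric positive definite, $b\ne0$ and $\sigma>0$, there is a pair $(y,\lambda)$ with $(A+\lambda M)y=-Mb$, $\lambda=\sigma\|y\|$ and $A+\lambda M\succeq0$. Taking $A=NT$, $M=N$, $b=re_1$ and $\sigma=2L$ shows that (7) is solvable. By step 7, the matrix $T$ is tridiagonal.

**Lemma 3.1.** Every inner loop of Algorithm 1 ends with $m\le n$, and any returned point satisfies $\|g\|\le\varepsilon$.

### 3.2 Convergence analysis

The argument of [1, Lemma 3.4] adapts to the accepted steps.

**Lemma 3.2.** Whenever step 5 accepts a step, $f(x^{k+1})\le f(x^k)-\frac\mu2LR^3$.

The next lemma bounds the residual in terms of the distance from $H$ to $\mathcal P$, where a standard estimate would use $\|H\|$.

**Lemma 3.3.** Suppose that step 6 is reached with $m\ge4j+9$ for an integer $j\ge1$. Then

$$\|g(x)+Wz\|\le\frac\varepsilon3+\frac{2R}{j^2}\operatorname{dist}(H(x),\mathcal P).$$

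Theorem 2.2 controls this distance only where the gradient is moderate. To cover all iterates, we apply Lemma 3.3 twice. The first application produces a nearby point with moderate gradient, and the second uses rigidity at that point.

**Theorem 3.4.** Let $\phi$ and $\varrho$ be as in Theorem 2.2, and let $0<\varepsilon\le\min\{1,\varrho/2\}$. Algorithm 1 returns a point with $\|g\|\le\varepsilon$ after at most

$$C\big(\varepsilon^{-1/4}+D\varepsilon^{-7/4}\big)\big(1+\sqrt{D\varepsilon}\big)$$

gradient evaluations, where $C$ depends only on $h$ and $\varrho$. If also $\varepsilon\le\min\{D^{2/3},D^{-1}\}$, this is at most $4C\Delta\sqrt L\,\varepsilon^{-7/4}$.

Since $\|\nabla f\|=h'(\|g\|)$, the same order holds for the usual gradient norm.

**Remark 3.5 (The classical setting).** Suppose that $f$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian. By Lemma A.2, the function $(L_2/L_1^2)f$ satisfies Assumption 1.2 for $h_1$ with $L=O(L_2^2/L_1^2)$. For small $\varepsilon$, Theorem 3.4 then gives $\|\nabla f\|\le\varepsilon$ after $O(\Delta L_1^{1/2}L_2^{1/4}\varepsilon^{-7/4})$ gradients, which is the bound of [9]. In the other direction, (1) shows that $L$ and $\Delta$ do not bound the Hessian even at minimizers.

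### 3.3 Optimality

Let $Q_\phi(\varepsilon;\Delta,L)$ be the supremum over $n$ of the least number of queries to $(f,\nabla f)$ with which a deterministic method, started at $0$, finds a point with $\|g\|\le\varepsilon$. The method must succeed for every $f$ that satisfies Assumption 1.2 and $f(0)-\inf f\le\Delta$.

**Theorem 3.6.** Suppose that ${h^*}''$ is Lipschitz continuous. There is $c>0$, depending only on $h$, such that the following statements hold for $0<\varepsilon\le c\min\{D^{2/3},D^{-1}\}$.

1. If $\phi$ is isotropic and non-quadratic, then $Q_\phi(\varepsilon;\Delta,L)\asymp\Delta\sqrt L\,\varepsilon^{-7/4}$, with constants depending only on $h$.
2. If $\phi$ is separable, and in particular if $h$ is quadratic, then $Q_\phi(\varepsilon;\Delta,L)=\infty$.

Both statements also hold for randomized methods with success probability $2/3$.

The lower bounds are reductions to [10, 11]. No other result in this paper depends on those works.

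## 4 Conclusion

For a non-quadratic isotropic reference function, Lipschitz continuity of the preconditioned Hessian constrains the curvature as well as its rate of change. At points with moderate gradient there is essentially only one large eigenvalue, of arbitrary multiplicity. This excludes some natural objectives, and it allows the remaining ones to be solved at the optimal first-order rate without a Hessian bound.

We have not optimized the constant $C_0$, and our complexity analysis assumes exact arithmetic and a known $L$. Natural next steps are a finite-precision analysis, an adaptive variant, and a description of the admissible Hessians for block-isotropic reference functions.

## A Additional results

**Lemma A.1.** If $f(x)-\inf f\le\Delta$ and $G>0$, there is a point $x'$ with $\|x'-x\|\le\Delta/(\mu G)$ and $\|g(x')\|\le G$.

*Proof.* Let $x'$ minimize the coercive function $f+\mu G\|\cdot-x\|$. Comparison with $x$ gives the distance bound. Optimality gives $\|\nabla f(x')\|\le\mu G$, and $\|\nabla f\|\ge\mu\|g\|$ by (2). ∎

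**Lemma A.2.** Let ${h^*}''$ be $\ell$-Lipschitz. If $f$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, then $H$ is $(L_2/\mu+4\ell L_1^2)$-Lipschitz.

*Proof.* With $\hat y=y/\|y\|$, we have $\nabla^2\phi^*(y)=p(\|y\|)I+q(\|y\|)\hat y\hat y^\top$, where

$$p(t)=\int_0^1{h^*}''(\tau t)\,d\tau,\qquad q={h^*}''-p.$$

The function $p$ is $\frac\ell2$-Lipschitz, and $q$ is $\frac{3\ell}2$-Lipschitz with $q(0)=0$. For nonzero $y,z$,

$$\|z\|\,\|\hat y\hat y^\top-\hat z\hat z^\top\|=\operatorname{dist}(z,\mathbb Ry)\le\|y-z\|.$$

Hence $\nabla^2\phi^*$ has Lipschitz constant at most $\frac\ell2+\frac{3\ell}2+\frac{3\ell}2\le4\ell$. The claim follows from $\|\nabla^2\phi^*\|\le1/\mu$ and $\|\nabla^2f\|\le L_1$. ∎

## B Proofs of Section 2

### B.1 Proof of Lemma 2.1

Lipschitz continuity of $\kappa$ is immediate. Where $g=0$, the matrix $H=\nabla^2f/h''(0)$ is symmetric. Elsewhere $(I+\omega uu^\top)H$ is symmetric by (2), with $\omega=\omega(\|g\|)$. Therefore

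$$H-H^\top=\omega\,(H^\top uu^\top-uu^\top H)=\omega\,(pu^\top-up^\top),\qquad p:=(I-uu^\top)H^\top u.$$

Since $p\perp u$, the matrix $pu^\top-up^\top$ has norm $\|p\|$. This proves (4).

Let $s$ minimize the coercive function $s\mapsto\|g(x+s)\|+\frac L2\|s\|^2$. Comparison with $s=0$ gives

$$\|g(x+s)\|\le\|g(x)\|,\qquad L\|s\|\le\sqrt{2L\|g(x)\|}.$$

Either $g(x+s)=0$, or the optimality condition $H^\top u=-Ls$ holds at $x+s$. In both cases $\kappa(x+s)\le\bar\omega(\|g(x)\|)L\|s\|$. Now (5) follows from $\kappa(x)\le\kappa(x+s)+2L\|s\|$. ∎

### B.2 Proof of Theorem 2.2

We may assume $L>0$. The case $L=0$ follows by letting $L\downarrow0$, since the pairs $(a,P)$ with $|a|=\|H(x)\|$ form a compact set.

**Normalization.** Put $\alpha=\|H(x)\|$, and let $\delta_0\in(0,1]$ be a small constant depending only on $h$ and $\varrho$. If $\alpha^2\le L/\delta_0$, then (6) holds with $a=\alpha$ and $P=0$.

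This settles the case $\bar r<\infty$. Indeed, take a unit vector $v$ with $\|H(x)v\|=\alpha$. By (3),

$$2t\alpha-Lt^2\le\|g(x+tv)-g(x-tv)\|\le2\bar r,$$

and $t=\alpha/L$ gives $\alpha^2\le2\bar rL$.

Assume from now on that $\bar r=\infty$ and $\delta:=L/\alpha^2<\delta_0$. Replace $f$ by $s\mapsto\alpha f(x+s/\alpha)$. The new preconditioned gradient and Hessian are $g(x+s/\alpha)$ and $H(x+s/\alpha)/\alpha$. We may thus suppose that $x=0$, that $\|H(0)\|=1$, and that $H$ is $\delta$-Lipschitz. Below, $C$ and the constants in $O(\cdot)$ depend only on $h$ and $\varrho$, and not on $\delta_0$.

Set

$$b=g(0),\qquad S=\tfrac12\big(H(0)+H(0)^\top\big),\qquad\xi=\kappa(0)+\delta.$$

By (5), $\xi=O(\sqrt\delta)$, so $\xi$ can be made as small as needed by the choice of $\delta_0$. Uniformly for $\|s\|\le6\varrho$,

$$H(s)=S+O(\xi),\qquad g(s)=b+Ss+O(\xi),\qquad\kappa(s)=O(\xi). \tag{8}$$

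Choose a unit vector $v$ with $Sv=av$ and $|a|=\|S\|$. Then $\frac12\le1-\frac\xi2\le|a|\le1$.

**Approximation by a projector.** Fix $w\perp v$ with $\|w\|\le\varrho/4$, and let

$$p=b-\langle b,v\rangle v+Sw .$$

Then $p\perp v$ and $\|p\|\le3\varrho/4$. For $\tau\in[\varrho/2,2\varrho]$, the point $s_\tau=w+a^{-1}(\tau-\langle b,v\rangle)v$ has norm at most $6\varrho$, and (8) gives

$$g(s_\tau)=p+\tau v+O(\xi).$$

At $\tau=\varrho/2$ we have $\|p+\tau v\|^2\le\frac{13}{16}\varrho^2$. At $\tau=2\varrho$ we have $\|p+\tau v\|\ge2\varrho$. For small $\delta_0$, the intermediate value theorem therefore provides a $\tau$ in this interval with $\|g(s_\tau)\|=\varrho$.

Since $\omega(\varrho)\ne0$, equations (4) and (8) yield

$$H(s_\tau)^\top g(s_\tau)=\theta\,g(s_\tau)+O(\xi)$$

for a scalar $\theta$ with $|\theta|\le\|H(s_\tau)\|\le2$. Consequently,

$$Sp+\tau av=\theta(p+\tau v)+O(\xi).$$

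Both $p$ and $Sp$ are orthogonal to $v$, and $\tau\ge\varrho/2$. The component along $v$ thus gives $\theta=a+O(\xi)$. The orthogonal component then gives

$$(S-aI)b+(S-aI)Sw=(S-aI)p=O(\xi).$$

Taking $w=0$ shows that $(S-aI)b=O(\xi)$. Subtracting shows that $(S-aI)Sw=O(\xi)$ for all admissible $w$. As $(S-aI)Sv=0$, we conclude that $\|(S-aI)S\|=O(\xi)$.

Let $P$ be the spectral projector of $S$ for the eigenvalues $t$ with $|t-a|\le|t|$. Every real $t$ satisfies $\max\{|t|,|t-a|\}\ge\frac14$. Hence

$$\|S-aP\|\le4\|(S-aI)S\|=O(\xi),\qquad\|(I-P)b\|\le4\|(S-aI)b\|=O(\xi). \tag{9}$$

**Improvement from $\sqrt\delta$ to $\delta$.** Let $\mathcal B$ be the closed ball of radius $2\varrho$ about $0$ in the range of $P$. By (8) and (9), for $s\in\mathcal B$,

$$s-a^{-1}Pg(s)=-a^{-1}Pb+O(\xi).$$

Since $\|a^{-1}Pb\|\le\varrho$, the left-hand side maps $\mathcal B$ continuously into itself when $\delta_0$ is small. Brouwer's theorem gives $\bar s\in\mathcal B$ with $Pg(\bar s)=0$. Using (8) and (9) again,

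$$g(\bar s)=(I-P)g(\bar s)=O(\xi).$$

If $g(\bar s)\neq0$, its direction $u$ satisfies $Pu=0$, and so

$$H(\bar s)^\top u=(H(\bar s)-aP)^\top u=O(\xi).$$

Whether or not $g(\bar s)$ vanishes, Lemma 2.1 now gives $\kappa(\bar s)\le C\xi\,\bar\omega(C\xi)$. The function $\omega$ is continuous with $\omega(0)=0$, so this is at most $\xi/2$ for small $\delta_0$. Since $\kappa$ is $2\delta$-Lipschitz,

$$\xi=\kappa(0)+\delta\le\tfrac12\xi+(1+4\varrho)\delta .$$

Thus $\xi=O(\delta)$. Replacing $a$ by its sign changes $aP$ by at most $\xi/2$. After this replacement, (8) and (9) give

$$\|H(0)-aP\|=O(\delta),\qquad\|(I-P)b\|=O(\delta).$$

Undoing the scaling yields (6). ∎

### B.3 Proofs of Corollaries 2.3 and 2.4

Statement 1 of Corollary 2.3 is trivial if $a=0$. Otherwise, since $0\in\mathcal P$, the distance is at most $\min\{|a|,C_0L/|a|\}\le\sqrt{C_0L}$.

For statement 2, let $H(x)v=tv$ with $\|v\|=1$. Then

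$$\operatorname{dist}(t,\{0,a\})\le\|(aP-tI)v\|\le\|H(x)-aP\|.$$

For statement 3, apply (6) to the following consequence of (3), in which $g$ and $H$ on the right are evaluated at $x$:

$$\|g(x-a^{-1}g(x))\|\le\|(I-P)g\|+\frac{\|H-aP\|\,\|g\|}{|a|}+\frac{L\|g\|^2}{2a^2}.$$

For Corollary 2.4, suppose that $H$ is constant. If $H=0$, then $f$ is affine and bounded below, hence constant, which is excluded. Lemma A.1 provides a point $x$ with $\|g(x)\|\le\varrho/2$. Theorem 2.2 with $L=0$ gives $H=aP\neq0$ and $Pg(x)=g(x)$. Therefore $g(y)=aP(y-\bar x)$ for all $y$, where $\bar x=x-g(x)/a$.

This map is unbounded, so $\bar r=\infty$. By (2), $\nabla\phi$ preserves the range of $P$, so $\nabla f=\nabla\phi\circ g$ is the gradient of (1). Boundedness from below forces $a>0$. The converse follows by differentiating (1). ∎

### B.4 Proof of Theorem 2.5

The case $A=0$ is trivial. Let $|a|=\|A\|>0$. Weyl's inequality and the choice of a spectral projector give

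$$\min_P\|A-aP\|=\max_t\,\min\{|t|,|t-a|\},$$

where $t$ ranges over the eigenvalues of $A$. For these $t$, we have $\max\{|t|,|t-a|\}\in[|a|/2,2|a|]$. Hence $|a|\min_P\|A-aP\|$ and $\|A^2-aA\|$ agree up to a factor of two. Since $h_1''(0)=1$, we have $H(0)=A$, and the lower bound on $L_\star(A)$ follows from Theorem 2.2 with $\varrho=1$.

For the upper bound, fix such an $a$ and a projector $P$. Put $E=A/a-P$, so that $\|E\|\le2$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

$$F(x)=\phi(Px)+\tfrac12\chi(\|x\|^2)\langle Ex,x\rangle .$$

Then $\nabla F(0)=0$ and $\nabla^2F(0)=A/a$. Moreover, $\nabla F(x)=\nabla\phi(Px)+e(x)$, where $e$ vanishes outside the unit ball. The map $e$ and its first two derivatives are bounded by $C\|E\|$, with $C$ absolute. The preconditioned gradient of $F$ is

$$g_F(x)=Px+\int_0^1\nabla^2\phi^*\big(\nabla\phi(Px)+te(x)\big)\,e(x)\,dt .$$

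Both $h_1$ and $h_1^*$ are even and real analytic, so $\phi$ and $\phi^*$ are smooth functions of $\|\cdot\|^2$. Their derivatives up to order four are therefore bounded in operator norm on each ball about $0$, independently of $n$. Differentiating twice under the integral shows that the Jacobian of $g_F$ is $C\|E\|$-Lipschitz.

Finally, let $f(x)=F(ax)/a$. Then $\nabla f(0)=0$, $\nabla^2f(0)=A$ and $g(x)=g_F(ax)$. The Lipschitz constant of $H$ is at most $Ca^2\|E\|=C|a|\,\|A-aP\|$. Minimizing over $a$ and $P$ completes the proof. ∎

## C Proofs of Section 3

Fix an inner iteration of Algorithm 1, and write $H=H(x)$. Note that $LR^2=\varepsilon/36$ and $g(x)=rVe_1$.

**Lemma C.1.** The following estimates hold.

1. $\|W-HV\|\le\frac14LR$ and $\|T-V^\top HV\|\le\frac12LR$.
2. If $z_m=0$ or $m=n$, then $\|Wz-VTz\|\le\frac34LR\|z\|$ and $\|HVz-VTz\|\le LR\|z\|$.
3. If $\|z\|\le2R$, then $\|g(x+Vz)\|\le\|g(x)+Wz\|+\varepsilon/6$.

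*Proof.* By (3), each column of $W-HV$ has norm at most $L\eta/2$. Hence $\|W-HV\|_F\le\frac14LR\min\{1,d\}$.

Let $B=V^\top HV$. The matrix $NB=V^\top(I+\omega(r)v_1v_1^\top)HV$ is symmetric, and so is $N(T-B)$. The lower triangular part of $T-B$ equals that of $V^\top(W-HV)$, so its Frobenius norm is at most $\frac14LR\min\{1,d\}$. Each entry above the diagonal is the transposed entry multiplied by $1$ or $1/d$. The strictly upper part thus has Frobenius norm at most $\frac14LR$. This proves statement 1.

If $z_m=0$ or $m=n$, then $Wz$ lies in the range of $V$. Therefore $\|Wz-VTz\|=\|(V^\top W-T)z\|$, and statement 2 follows from statement 1.

Finally, (3) and statement 1 bound $\|g(x+Vz)-g(x)-Wz\|$ by $2LR^2+\frac12LR^2\le\varepsilon/6$. ∎

### C.1 Proof of Lemma 3.1

The returned point satisfies $\|g\|\le\varepsilon$ by step 1 or by Lemma C.1(3). Suppose that step 6 is reached with $m=n$. Then $\|y\|<R$, so $y$ is feasible in step 6. By (7) and Lemma C.1(2),

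$$\|g(x)+Wy\|\le\lambda\|y\|+\tfrac34LR^2\le\tfrac{11}4LR^2<\varepsilon/2 .$$

The algorithm therefore returns. ∎

### C.2 Proof of Lemma 3.2

Let $s=Vy$, so that $\|s\|=\|y\|\ge R$. By (7),

$$0\le\langle y,N(T+\lambda I)y\rangle=-rd\,y_1,$$

and hence $\langle g(x),s\rangle=ry_1\le0$. Lemma C.1(1) and (7) give

$$\langle Hs,s\rangle\le\langle Ty,y\rangle+\tfrac12LR\|y\|^2\le-ry_1-\tfrac32L\|y\|^3 .$$

For $t\in[0,1]$, inequality (3) now yields

$$\langle g(x+ts),s\rangle\le(1-t)ry_1-\tfrac32tL\|y\|^3+\tfrac12t^2L\|y\|^3\le-tLR^3 .$$

Since $\nabla f=\nu(\|g\|)g$ with $\nu\ge\mu$, we obtain $\langle\nabla f(x+ts),s\rangle\le-\mu tLR^3$. Integrating over $t$ proves the claim. ∎

### C.3 Proof of Lemma 3.3

Choose $aP\in\mathcal P$ attaining $\beta:=\operatorname{dist}(H,\mathcal P)$, and set

$$\beta_1=\beta+3LR,\qquad\Lambda=\max\{a,0\}+\beta_1.$$

Since step 6 is reached, $\|y\|<R$ and $0\le\lambda<2LR$.

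Let $S$ be the principal submatrix of $T+\lambda I$ on the indices $2,\dots,m$. It is tridiagonal. It is also a principal submatrix of $N(T+\lambda I)$, hence symmetric positive semidefinite. We identify vectors indexed by $2,\dots,m$ with vectors of $\mathbb R^m$ whose first coordinate is zero. Since $T$ is tridiagonal,

$$(T+\lambda I)u=Su\qquad\text{whenever }u_1=u_2=0. \tag{10}$$

**The spectrum of $S$.** Lemma C.1(1) gives $0\preceq S\preceq\Lambda I$. We claim that at most two eigenvalues of $S$ satisfy $\beta_1<t<a-\beta_1$. This is vacuous unless $a>2\beta_1$, which we assume for the claim.

If $u_1=u_2=u_m=0$, then (10) and Lemma C.1(2) give $\|VSu-aPVu\|\le\beta_1\|u\|$. The matrix $2P-I$ is an isometry, so

$$\|(S-\tfrac a2I)u\|\ge(\tfrac a2-\beta_1)\|u\|.$$

These vectors form a subspace of codimension two in the domain of $S$. Three eigenvalues in $(\beta_1,a-\beta_1)$ would give a three-dimensional subspace whose nonzero vectors satisfy the opposite strict inequality. The two subspaces would intersect nontrivially, which proves the claim.

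Put $\psi(t)=t(1-t/\Lambda)$. On $[0,\Lambda]$ we have $0\le\psi(t)\le\min\{t,\Lambda-t\}$. By the claim, all but at most two eigenvalues of $S$ satisfy $\psi(t)\le2\beta_1$. Let $\Theta$ be the set of values $\psi(t)>2\beta_1$ taken at the remaining ones.

**A polynomial filter.** Let $F_j$ be the Fejér polynomial of degree $j-1$, defined by

$$F_j(\sin^2\vartheta)=\frac{\sin^2(j\vartheta)}{j^2\sin^2\vartheta}.$$

It satisfies $F_j(0)=1$, and on $[0,1]$ we have $0\le F_j\le1$ and $tF_j(t)\le j^{-2}$. Define

$$q(t)=\Big(1-\frac t\Lambda\Big)\,F_j\Big(\frac{\psi(t)}{2\beta_1}\Big)\prod_{\theta\in\Theta}\Big(1-\frac{\psi(t)}\theta\Big).$$

Then $q(0)=1$ and $\deg q\le2j+3$. At an eigenvalue $t$ of $S$, either $\psi(t)\in\Theta$ and $q(t)=0$, or $\psi(t)\le2\beta_1$. In the second case all factors lie in $[0,1]$, and $tq(t)\le\psi(t)F_j\big(\psi(t)/(2\beta_1)\big)$. Therefore

$$\|q(S)\|\le1,\qquad\|Sq(S)\|\le2\beta_1/j^2. \tag{11}$$

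**Removing the last coordinate of $y$.** Let $\bar y$ be obtained from $y$ by setting its first $2j+5$ coordinates to zero. All rows of $(T+\lambda I)y$ except the first vanish, so $S\bar y$ is supported on $\{2j+5,2j+6\}$.

Put $\zeta=q(S)\bar y$. Since $q(0)=1$, we have $\zeta-\bar y=\pi(S)S\bar y$ for a polynomial $\pi$ of degree at most $2j+2$. As $S$ is tridiagonal, $\zeta-\bar y$ is supported on $\{3,\dots,4j+8\}$. Because $m\ge4j+9$, it follows that

$$\zeta_1=\zeta_2=0,\qquad\zeta_m=y_m .$$

By (11), the vector $z'=y-\zeta$ satisfies $\|z'\|\le2R$, and clearly $z'_m=0$. By (7) and (10),

$$re_1+Tz'=-S\zeta-\lambda z' .$$

Lemma C.1(2) and (11) now give

$$\|g(x)+Wz'\|\le\frac{2\beta_1R}{j^2}+\frac{11}4LR\,\|z'\|\le\frac{2\beta R}{j^2}+12LR^2=\frac{2\beta R}{j^2}+\frac\varepsilon3 .$$

The minimizer $z$ of step 6 does at least as well as $z'$. ∎

### C.4 Proof of Theorem 3.4

By Lemma 3.2, at most $2\Delta/(\mu LR^3)=432D/(\mu\varepsilon^{3/2})$ steps are accepted, and every iterate satisfies $f(x^k)-\inf f\le\Delta$. It remains to bound the length of an inner loop.

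Put $G=\varrho/2$, $c_0=\sqrt{C_0}$ and $\beta(x)=\operatorname{dist}(H(x),\mathcal P)$. The function $\beta$ is $L$-Lipschitz. By Corollary 2.3(1), it is at most $c_0\sqrt L$ wherever $\|g\|\le G$. Lemma A.1 therefore gives, at every iterate $x$,

$$\beta(x)\le\sqrt L\Big(c_0+\frac D{\mu G}\Big). \tag{12}$$

Let $j$ be the least positive integer with

$$j^2\ge\max\Big\{\frac{\sqrt\varepsilon}G\Big(c_0+\frac D{\mu G}\Big),\ \frac{2(c_0+1)}{\sqrt\varepsilon}\Big\}.$$

Then $j\le C\varepsilon^{-1/4}(1+\sqrt{D\varepsilon})$.

Suppose that step 6 is reached with $m=4j+9$. Lemma 3.3, Lemma C.1(3) and (12) give

$$\|g(x+Vz)\|\le\frac\varepsilon3+\frac G3+\frac\varepsilon6\le G .$$

Corollary 2.3(1) thus applies at $x+Vz$, and (12) improves to

$$\beta(x)\le c_0\sqrt L+2LR\le(c_0+1)\sqrt L .$$

A second application of Lemma 3.3 yields

$$\|g(x)+Wz\|\le\frac\varepsilon3+\frac{(c_0+1)\sqrt\varepsilon}{3j^2}\le\frac\varepsilon2,$$

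so the algorithm returns.

Each outer iteration therefore uses at most $4j+10$ gradients. There are at most $1+432D/(\mu\varepsilon^{3/2})$ outer iterations, and the output is correct by Lemma 3.1. ∎

### C.5 Proof of Theorem 3.6

Let $\mathcal F(\Delta,L_1,L_2)$ be the class of functions, in all dimensions, with an $L_1$-Lipschitz gradient, an $L_2$-Lipschitz Hessian and $F(0)-\inf F\le\Delta$. We use the case $p=2$ of the main theorem of [10]. It provides an absolute constant $c_1>0$ such that, whenever

$$0<\varepsilon'\le c_1\min\big\{\sqrt{\Delta L_1},\ \Delta^{2/3}L_2^{1/3},\ L_1^2/L_2\big\}, \tag{13}$$

every deterministic first-order method needs at least

$$c_1\Delta L_1^{1/2}L_2^{1/4}(\varepsilon')^{-7/4} \tag{14}$$

queries in the worst case over this class to find a point with $\|\nabla F\|\le\varepsilon'$. By [11, Theorem 3.1], the same holds for randomized methods with success probability $2/3$. The reductions below apply to both kinds of methods.

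Let $\ell>0$ be a Lipschitz constant of ${h^*}''$. Put $\varepsilon_0=\min\{1,\bar r/2\}$ and $M=\max_{[0,\varepsilon_0]}h''$. For both isotropic and separable $\phi$, the inequality $\|g\|\le\varepsilon\le\varepsilon_0$ implies $\|\nabla f\|\le M\varepsilon$. Set

$$\varepsilon'=M\varepsilon,\qquad L_2=\mu L/2,\qquad\underline L_1=\sqrt{L/(8\ell)} .$$

For $L_1=\underline L_1$, the three terms in (13) are constant multiples of $D^{1/2}$, $D^{2/3}$ and $1$. Each of these three numbers is at least $\min\{D^{2/3},D^{-1}\}$. If $c$ is small enough, (13) therefore holds for every $L_1\ge\underline L_1$.

*Statement 1.* By Lemma A.2, every member of $\mathcal F(\Delta,\underline L_1,L_2)$ satisfies Assumption 1.2. The bound (14) is then a constant multiple of $D\varepsilon^{-7/4}$. Theorem 3.4 supplies the matching upper bound.

*Statement 2.* Fix any $L_1\ge\underline L_1$ and $F\in\mathcal F(\Delta,L_1,L_2)$ on $\mathbb R^n$. For an integer $K\geq1$, let

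$$U=K^{-1/2}I_n\otimes\mathbf 1_K\in\mathbb R^{nK\times n},\qquad f(x)=F(U^\top x).$$

Then $U^\top U=I$, and each coordinate of $\nabla f(x)$ in the $i$th block equals $\partial_iF(U^\top x)/\sqrt K$. For separable $\phi$, the diagonal matrix $\nabla^2\phi^*(\nabla f(x))$ is thus $(\ell L_1/\sqrt K)$-Lipschitz in $x$. Hence $H$ has Lipschitz constant at most

$$\frac{L_2}\mu+\frac{\ell L_1^2}{\sqrt K},$$

which is at most $L$ once $K\ge(2\ell L_1^2/L)^2$.

A query to $f$ is simulated by one query to $F$. The two functions have the same initial gap, and $\|\nabla F(U^\top x)\|=\|\nabla f(x)\|$. Consequently, (14) is a lower bound on $Q_\phi(\varepsilon;\Delta,L)$ for every $L_1\ge\underline L_1$. Letting $L_1\to\infty$ completes the proof. ∎
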